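# Attainable Optimum Overflow Thresholds of Stationary Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length source coding with error probability $\varepsilon$ and overflow probability $\delta$ is considered. Nomura and Yagi expressed the ordinary and optimistic optimum overflow thresholds of a general source as two functions of $\varepsilon+\delta$. We ask which pairs of functions arise from *stationary ergodic* sources. We first give the complete first-order answer for countably infinite alphabets, where the entropy of a single letter may be infinite. A pair occurs with Kolmogorov–Sinai entropy $h<\infty$ if and only if it is ordered, nonincreasing, right-continuous and bounded below by $h$. Next, we show that every nonnegative pair with the first three properties occurs at the order $\sqrt n$ on a finite alphabet. For pairs taking negative values we derive a necessary condition, but not a characterization. Finally, for an order $b_n\to\infty$ with $b_n/n\downarrow0$, we show that binary sources attain all such pairs, of either sign, if and only if $b_{2n}/b_n\to2$.

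## I. Introduction

The overflow probability of a variable-length code is the probability that the codeword length exceeds a given threshold. Saito and Matsushima [2] determined the first-order optimum threshold when error probability $\varepsilon$ and overflow probability $\delta$ are tolerated. Nomura and Yagi [1] gave first- and second-order formulas, both in the ordinary sense and in the optimistic sense, which requires good performance only along a subsequence. Their formulas depend only on $\gamma=\varepsilon+\delta$ and agree with those of fixed-length coding [3]–[5].

The formulas are evaluated in [1] for stationary memoryless sources. There the first-order threshold is constant in $\gamma$, the second-order threshold is a Gaussian quantile, and optimism gives no gain. A general source, by contrast, need not be consistent across blocklengths, and its thresholds are essentially arbitrary. It is natural to ask how much of this freedom survives when all blocks come from one stationary ergodic process.

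Call $(f^*,f)$ an *admissible pair* if $f^*,f:[0,1)\to[-\infty,\infty]$ are nonincreasing and right-continuous and $f^*\le f$. The optimistic and ordinary thresholds always form such a pair. We prove the following.

1. *Order $n$, countable alphabets.* The pairs of stationary ergodic sources with Kolmogorov–Sinai entropy $h<\infty$ are exactly the admissible pairs with $f^*\ge h$. Hence every general source shares all its first-order thresholds with a stationary ergodic source.
2. *Order $\sqrt n$, finite alphabets.* Every admissible pair with $f^*\ge0$ occurs. However, if $f>-\infty$ everywhere, then $f$ cannot have a negative integral.
3. *Order $b_n\to\infty$ with $b_n/n\downarrow0$, binary alphabet.* Every admissible pair occurs if and only if $b_{2n}/b_n\to2$.

Earlier work identifies the thresholds in regular cases. For ergodic sources with $H(X_1)<\infty$, both first-order thresholds equal the entropy rate by Chung's theorem [8]. Gaussian second-order thresholds for Markov sources are derived in [6]. Counterexamples to unrestricted Shannon–McMillan theorems go back to Pitskel' [9] and, for densities, to Kieffer [10]. Theorem IV.1 goes beyond the existence of a counterexample by determining every possible set of limit laws of the information spectrum.

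The closest results in ergodic theory concern sums of a freely chosen function. Thouvenot and Weiss [11] and Aaronson and Weiss [12] obtain arbitrary limit laws for such sums, and Volný [13] shows that generically every law is a limit point. Self-information is determined by the source and is not additive, so these results do not apply directly. We use an embedding theorem of Kosloff and Volný [14]. The repeated random bits in Section V follow the idea of Dębowski's Santa Fe processes [15]. Tracing a connected set slowly is familiar from the study of empirical measures [16].

Section II gives the definitions and the results we rely on, and Section III prepares three lemmas. Sections IV, V and VI treat the three orders above. Section VII applies the results to Gaussian threshold curves, and Section VIII concludes.

## II. Variable-Length Coding of Stationary Sources

### A. Problem Setting

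Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be a stationary source on a finite or countable alphabet, and put $X^n=(X_1,\dots,X_n)$. An encoder $\varphi_n$ maps $X^n$ to a nonempty string over $\mathcal U=\{1,\dots,K\}$, and $\psi_n$ denotes the decoder. No prefix condition is imposed. With $l$ denoting length, set
$$\varepsilon_n=\Pr\{\psi_n(\varphi_n(X^n))\ne X^n\},\qquad \delta_n(\eta)=\Pr\{l(\varphi_n(X^n))>\eta\}.$$
Throughout, $\varepsilon,\delta\ge0$ and $\gamma=\varepsilon+\delta<1$.

**Definition II.1.** A sequence $\eta_n$ is *$(\varepsilon,\delta)$-achievable* if some codes satisfy $\limsup\varepsilon_n\le\varepsilon$ and $\limsup\delta_n(\eta_n)\le\delta$. It is *optimistically* achievable if this holds along a subsequence.

**Definition II.2.** The first-order threshold is the infimum of those $z$ for which $nz$ is achievable. Given $R>0$ and $b_n\to\infty$ with $b_n=o(n)$, the threshold of order $b_n$ is the infimum of those $z$ for which $nR+b_nz$ is achievable. Optimistic thresholds are defined likewise, and $\inf\emptyset=\infty$.

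The base of $\log$ is $K$, and $h_2$ is the binary entropy function. For a discrete random variable $V$, put $\imath(V)=-\log P_V(V)$. The symbols $O_P$ and $o_P$ denote orders in probability.

The Kolmogorov–Sinai entropy $h(\mathbf X)$ is the supremum of the entropy rates of the processes $(\pi(X_t))$ over maps $\pi$ with finite range. It is invariant under invertible stationary coding.

### B. Previous Results

**Theorem II.1 (Nomura and Yagi [1]).** *Let $Z_n=\imath(X^n)/n$ for the first order and $Z_n=(\imath(X^n)-nR)/b_n$ for the order $b_n$. The ordinary threshold equals*
$$\inf\{z\in\mathbb R:\ \limsup_n\Pr\{Z_n>z\}\le\gamma\},$$
*and the optimistic threshold is obtained by replacing $\limsup$ with $\liminf$.*

We write $R(\gamma|\mathbf X)$ and $L_b(\gamma,R|\mathbf X)$ for the ordinary thresholds and add a star for the optimistic ones. The subscript is omitted when $b_n=\sqrt n$.

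**Remark II.1.** The theorem is stated in [1] for the orders $n$ and $\sqrt n$. The following bounds give it for every $b_n$ as above.

By counting codewords, every code satisfies $\varepsilon_n+\delta_n(\eta)\ge\Pr\{\imath(X^n)>\eta+\tau\}-K^{1-\tau}$.

Conversely, the blocks with $\imath\le\eta-1$ can be given distinct words of length $\lfloor\eta\rfloor$. Every other block has probability below $K^{1-\eta}$. We can therefore discard a set of these blocks of probability at most $\varepsilon$ and give long words to the rest, so that $\delta_n(\eta)\le(\Pr\{\imath(X^n)>\eta-1\}-\varepsilon)_++K^{1-\eta}$.

**Theorem II.2 (Kosloff and Volný [14, Proposition 2]).** *Let $T$ be an aperiodic ergodic measure-preserving transformation of a standard probability space. Given a finite partition, a distribution on a finite set and an integer $N$, there is a function $W$ such that $(W\circ T^t)_{0\le t<N}$ is i.i.d. with that distribution and is independent of the partition.*

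## III. Limit Sets of Information Spectra

For a law $\mu$ on $[-\infty,\infty]$, define
$$q_\mu(\gamma)=\inf\{z\in\mathbb R:\mu((z,\infty])\le\gamma\}.$$
These laws form a compact space under weak convergence, metrized by
$$d(\mu,\mu')=\int_0^1|\arctan q_\mu-\arctan q_{\mu'}|\,d\gamma .$$
A *continuum* is a nonempty compact connected subset of this space.

Let $\Lambda(Z_n)$ be the set of limit points of the laws of $Z_n$. It is unchanged if we add $o_P(1)$ to $Z_n$ or multiply $Z_n$ by $1+o(1)$.

**Lemma III.1.** *The following hold for discrete random variables.*

*(a) For every subprobability distribution $Q$, $\Pr\{\imath(V)>-\log Q(V)+\tau\}\le K^{-\tau}$.*

*(b) If $\Pr\{V_n\ne V_n'\}\to0$, then $\imath(V_n)-\imath(V_n')=O_P(1)$.*

*(c) If $H(V_n|V_n')+H(V_n'|V_n)=o(b_n)$, then $\imath(V_n)-\imath(V_n')=o_P(b_n)$.*

*Proof.* For (a), sum $P_V(v)$ over those $v$ with $P_V(v)<K^{-\tau}Q(v)$. For (b), apply (a) to each variable, with $Q$ the law of the other. For (c), write $\imath(V)-\imath(V')=\imath(V|V')-\imath(V'|V)$ and apply Markov's inequality to the two nonnegative terms. ∎

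Taking $Q$ in (a) to be the product of the marginals gives, for fixed $k$,
$$\imath(V_1,\dots,V_k)\le\imath(V_1)+\dots+\imath(V_k)+O_P(1).\tag{3.1}$$

**Lemma III.2.** *Let $Z_n$ be as in Theorem II.1.*

*(a) The optimistic and ordinary thresholds are $\inf q_\mu$ and $\sup q_\mu$ over $\mu\in\Lambda(Z_n)$. They form an admissible pair.*

*(b) For a stationary source, $\Lambda(Z_n)$ is a continuum at the first order and at every order with $b_{n+1}/b_n\to1$.*

*(c) Every admissible pair $(f^*,f)$ equals $(\inf_{\mathcal C}q_\mu,\sup_{\mathcal C}q_\mu)$ for a continuum $\mathcal C$ of laws on $[\inf f^*,\infty]$.*

*Proof.* (a) Along a subsequence on which the laws converge to $\mu$, every limit point of $\Pr\{Z_n>z\}$ lies between $\mu((z,\infty])$ and $\mu([z,\infty])$. The former exceeds $\gamma$ if $z<q_\mu(\gamma)$, and the latter is at most $\gamma$ if $z>q_\mu(\gamma)$. Compactness gives both formulas. Moreover, $\gamma\mapsto\inf\{z:F(z)\le\gamma\}$ is nonincreasing and right-continuous for any nonincreasing $F$.

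(b) By (3.1) and stationarity, $0\le\imath(X^{n+1})-\imath(X^n)=O_P(1)$. Hence the distance between consecutive laws tends to zero. In a compact metric space, such a sequence has a connected limit set.

(c) Let $U$ be uniform on $(0,1)$. The laws $\mu^*$ of $f^*(U)$ and $\mu$ of $f(U)$ satisfy $q_{\mu^*}=f^*$ and $q_\mu=f$. Take $\mathcal C=\{(1-s)\mu^*+s\mu:0\le s\le1\}$. ∎

The next lemma traces a continuum slowly. We write $\|\cdot\|$ for the supremum norm and $\Gamma$ for a standard normal variable.

**Lemma III.3.** *Let $\mathcal C$ be a continuum and let $0\le\lambda_k\uparrow\infty$. There are nondecreasing functions $g_k:\mathbb R\to\mathbb R$ such that*

*(i) $\|g_k\|\le\lambda_k$, and $g_k$ is $\lambda_k$-Lipschitz;*

*(ii) $\max\{\|g_j-g_k\|:\sqrt k\le j\le k^2\}\to0$;*

*(iii) $\Lambda(g_k(\Gamma_k))=\mathcal C$ whenever $\Gamma_k\to\Gamma$ in law.*

*If $\mathcal C$ consists of laws on $[0,\infty]$, we may take $g_k\ge0$.*

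*Proof.* Any two points of $\mathcal C$ are joined by a finite chain in $\mathcal C$ with arbitrarily small steps. Running through finer and finer nets gives a sequence $\mu_i\in\mathcal C$ with limit set $\mathcal C$ and $d(\mu_i,\mu_{i+1})\to0$.

Each $\mu_i$ is the law of a nondecreasing function of $\Gamma$. Truncating and smoothing gives a bounded, Lipschitz, nondecreasing $\phi_i$ such that the law of $\phi_i(\Gamma)$ is within $1/i$ of $\mu_i$. This can be done preserving nonnegativity. Put $\phi_0=0$. A function on the segment from $\phi_i$ to $\phi_{i+1}$ lies pointwise between them. By the formula for $d$, it produces a law within $o(1)$ of $\mu_i$.

Let a point travel along these segments, with speed at most $1/(i+1)$ in $\|\cdot\|$ on the $i$th. Put $g_1=g_2=0$, and for $k\ge3$ let $g_k$ be its position at time $\ln\ln k$. The point waits at $\phi_i$ until $\lambda_k$ exceeds the norms and Lipschitz constants of $\phi_i$ and $\phi_{i+1}$.

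This gives (i). It also gives (ii), because $|\ln\ln j-\ln\ln k|\le\ln2$ in that range. The distance travelled between consecutive indices tends to zero, so $\Lambda(g_k(\Gamma))=\mathcal C$. Finally, the distribution functions of $\Gamma_k$ converge uniformly and $g_k$ is monotone, which gives (iii). ∎

Each construction below uses stationary sign processes $(B_{i,t})_t$ for which $B_{1,0},B_{2,0},\dots$ are independent fair signs. We put
$$G_{k,t}=k^{-1/2}(B_{k+1,t}+\dots+B_{2k,t}),\qquad G_k=G_{k,0}.$$
Then $G_k\to\Gamma$ in law, and direct calculation gives
$$\mathbb E(G_j-G_k)^2\le\frac{4|j-k|}{\max(j,k)},\qquad |G_{k+1}-G_k|=O(k^{-1/2}).\tag{3.2}$$

We also use *rotations* $\theta+t\alpha \bmod 1$ with independent uniform phases $\theta$. The frequencies are always chosen, within the prescribed intervals, so that together with $1$ they are linearly independent over $\mathbb Q$. The joint rotation is then ergodic, and it remains so when an independent i.i.d. process is adjoined. If a rotation is observed for $n$ steps through a partition into $m$ arcs, at most $mn$ sequences can occur, and the observation changes with probability at most $mn\alpha$.

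## IV. First-Order Optimum Thresholds

### A. Characterization

**Theorem IV.1.** *Let $\mathbf Y$ be an aperiodic stationary ergodic source on a finite alphabet, with entropy rate $h$. For every continuum $\mathcal C$ of laws on $[h,\infty]$, there is an invertible stationary coding $\mathbf X$ of $\mathbf Y$, on a countable alphabet, such that*
$$\Lambda(\imath(X^n)/n)=\mathcal C.$$
*Conversely, for every stationary ergodic source $\mathbf X$, this limit set is a continuum of laws on $[h(\mathbf X),\infty]$.*

The construction attaches to $\mathbf Y$ layers of rare, long words. A layer is absent from short blocks and looks independent of $\mathbf Y$ in longer blocks. In very long blocks it contributes nothing to the rate, because it is a function of $\mathbf Y$. Only the layers in the middle regime affect the spectrum.

*Proof.* (Direct Part:) Let $T$ be the shift on the path space of $\mathbf Y$. For a function $W$ on this space, write $W_t=W\circ T^t$ and $W^n=(W_1,\dots,W_n)$. If $W$ has finite range, the Kolmogorov–Sinai theorem gives
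$$H(W^n|Y^n)=o(n).\tag{4.1}$$
Apply Lemma III.3, with $\lambda_k=(\ln k)^{1/4}$, to $\mathcal C$ translated by $-h$. Thus $g_k\ge0$.

*Step 1: the layers.* Put $w(k)=k+\lceil\sqrt k\rceil$, and let $s(j)$ be the least $k\ge1$ with $w(k)\ge j$. Then $s(j)\le j$, and $s$ takes each value at most twice.

We choose integers $N_j$ and functions $W_j$ alternately, starting with $N_1=2$. For $j\ge2$, use (4.1) to choose $N_j\ge N_{j-1}^4$ such that
$$H(W_1^n,\dots,W_{j-1}^n\,|\,Y^n)\le n/j\qquad(n\ge N_j).\tag{4.2}$$
Set
$$p_j=N_{s(j)}^{-1/2},\qquad \ell_j=\Big\lceil\frac{1+\lambda_j}{p_j\sqrt j}\Big\rceil .$$
By Theorem II.2, choose $W_j$ so that $W_{j,1},\dots,W_{j,N_j}$ are i.i.d. and jointly independent of $(Y^{N_j},W_1^{N_j},\dots,W_{j-1}^{N_j})$. Each is the empty word with probability $1-p_j$, and is otherwise uniform on $\mathcal U^{\ell_j}$. The series $\sum p_j$ and $\sum h_2(p_j)$ converge, and
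$$H(W_j)=h_2(p_j)+p_j\ell_j\to0.\tag{4.3}$$

*Step 2: the source.* Choose independent fair signs $B_i$ with $\Pr\{B_i\ne B_i\circ T\}\le N_i^{-2}$. To obtain $B_i$, use Theorem II.2 to produce $M+1$ consecutive fair signs independent of $B_1,\dots,B_{i-1}$. Then take the majority of the first $M$, where $M$ is odd and large.

Let $\widehat W_{j,t}$ be $W_{j,t}$ truncated to at most
$$m_{j,t}=\Big\lfloor\frac{g_j(G_{j,t})}{p_j\sqrt j}\Big\rfloor$$
letters, and define
$$X_t=(Y_t,\widehat W_{1,t},\widehat W_{2,t},\dots).$$
By the Borel–Cantelli lemma, almost surely only finitely many of these words are nonempty. Hence the alphabet is countable. The coding is stationary, and the first coordinate inverts it.

*Step 3: removing the negligible layers.* Let $N_k\le n<N_{k+1}$ with $k$ large. Put $A=\{k+1,\dots,w(k)\}$ and $D=(\widehat W_j^n)_{j\in A}$.

The layers $j>w(k+1)$ are all empty at times $1,\dots,n$, except with probability at most
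$$2N_{k+1}\sum_{i\ge k+2}N_i^{-1/2}\to0.$$
By Lemma III.1(b), we may delete them.

The remaining layers outside $A$ are determined by three groups of variables. Each group has conditional entropy $o(n)$ given $Y^n$.

- The blocks $W_j^n$ with $j<k$ are covered by (4.2).
- The at most three blocks $W_j^n$ with $j=k$ or $w(k)<j\le w(k+1)$ are covered by (4.3).
- Consider the blocks $B_i^n$ with $i\le4k$. For fixed $i_0$, those with $i\le i_0$ are covered by (4.1). The others have entropy at most $4k\log2+n\sum_{i>i_0}h_2(N_i^{-2})$. Since $k=o(n)$, it suffices to let $i_0\to\infty$.

Lemma III.1(c) now gives $\imath(X^n)=\imath(Y^n,D)+o_P(n)$.

*Step 4: evaluating the layers in $A$.* For a fixed vector $c=(c_j)_{j\in A}$, let $D_c$ consist of the blocks $W_j^n$, $j\in A$, with words truncated to at most $c_j$ letters. The random vector $m=(m_{j,0})_{j\in A}$ takes at most $2^{4k}$ values, and
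$$\Pr\{D\ne D_m\}\le N_{k+1}\sum_{i\ge k+2}N_i^{-2}\to0.$$
By Lemma III.1(b) and (c), $\imath(X^n)=\imath(Y^n,D_m,m)+o_P(n)$.

Let $Q_c$ be the law of $(Y^n,D_c)$. Since $\Pr\{Y^n=y,D_m=d,m=c\}\le Q_c(y,d)$, we have
$$\imath(Y^n,D_m,m)\ge-\log Q_m(Y^n,D_m).$$
Lemma III.1(a), applied to $Q(y,d,c)=2^{-4k}Q_c(y,d)$, gives the reverse inequality up to $4k\log2+O_P(1)$.

Because $n<N_{k+1}$, the blocks $Y^n$ and $W_j^n$, $j\in A$, are independent, and each $W_j^n$ is i.i.d. Let $E_j$ be the set of times $1\le t\le n$ at which $W_{j,t}$ is nonempty. For every value $c$ of $m$,
$$-\log Q_c(Y^n,D_c)=\imath(Y^n)+\sum_{j\in A}\big(|E_j|c_j+\imath(E_j)\mathbf 1\{c_j>0\}\big).$$
Here $\imath(Y^n)=nh+o_P(n)$ by the Shannon–McMillan theorem, and $\sum_{j\in A}H(E_j)\le n\sum_{j>k}h_2(p_j)=o(n)$.

For $j\in A$ we have $np_j\ge N_k^{1/2}$, and so $\mathbb E\big||E_j|/(np_j)-1\big|\le N_k^{-1/4}$. Also $\sum_{j\in A}p_jm_{j,0}=O(\lambda_k)$ and $\sum_{j\in A}p_j\to0$. Therefore
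$$\frac{\imath(X^n)}n=h+\sum_{j\in A}\frac{g_j(G_j)}{\sqrt j}+o_P(1).$$

Finally, $\sum_{j\in A}j^{-1/2}=1+O(k^{-1/2})$. By (3.2), uniformly in $j\in A$,
$$\mathbb E|g_j(G_j)-g_k(G_k)|\le\|g_j-g_k\|+O(\lambda_kk^{-1/4})\to0.$$
Thus $\imath(X^n)/n=h+g_k(G_k)+o_P(1)$, and Lemma III.3(iii) completes the direct part.

(Converse Part:) The limit set is a continuum by Lemma III.2(b). For every $\pi$ with finite range, $\imath(X^n)\ge\imath(\pi(X_1),\dots,\pi(X_n))$. By the Shannon–McMillan theorem, no limit law has mass below the entropy rate of $(\pi(X_t))$. Take the supremum over $\pi$. ∎

**Corollary IV.1.** *Let $0\le h<\infty$. A pair $(f^*,f)$ equals $(R^*(\cdot|\mathbf X),R(\cdot|\mathbf X))$ for some stationary ergodic source on a countable alphabet with $h(\mathbf X)=h$ if and only if it is admissible and $f^*\ge h$.*

*Proof.* Combine Theorem IV.1 with Lemma III.2. Take $\mathbf Y$ memoryless if $h>0$. If $h=0$, take the half-circle coding of an irrational rotation. ∎

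**Remark IV.1.** The case $h=0$ covers the first-order thresholds of every general source. As another example, for any $c>\log2$, fair coin tossing can be recoded invertibly so that $R(\gamma|\mathbf X)=R^*(\gamma|\mathbf X)=c$ for all $\gamma$. By [8], every example with $\mathcal C$ other than the point mass at $h$ has $H(X_1)=\infty$.

### B. A Condition Restoring the Strong Converse

Theorem IV.1 shows that being isomorphic to an i.i.d. process does not make the thresholds constant. Absolute regularity does. This condition means that $\beta(g)\to0$, where $\beta(g)$ is the total variation distance between the law of $(X_{-\infty}^0,X_{g+1}^\infty)$ and the product of its marginals.

**Theorem IV.2.** *If $\mathbf X$ is stationary and absolutely regular, then $R(\gamma|\mathbf X)=R^*(\gamma|\mathbf X)=h(\mathbf X)$ for all $\gamma$, even if $H(X_1)=\infty$.*

*Proof.* Absolute regularity implies ergodicity, so the lower bound follows from Theorem IV.1. For the upper bound, assume $h(\mathbf X)<\infty$.

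Put $\Pi=X_{-\infty}^0$. For every $\pi$ with finite range, $H(\pi(X_1)|\Pi)\le h(\mathbf X)$. By monotone convergence, $H(X_1|\Pi)\le h(\mathbf X)$.

Let $V=X_{g+1}^{g+n}$. The event $\imath(V)>\imath(V|\Pi)+\tau$ has probability at most $K^{-\tau}$ under the product law. Hence its true probability is at most $K^{-\tau}+\beta(g)$. By the ergodic theorem,
$$\imath(V|\Pi)\le\sum_{t=1}^{g+n}\imath(X_t|X_{-\infty}^{t-1})=nH(X_1|\Pi)+o_P(n).$$
Since $V$ has the law of $X^n$, the claim follows by letting $n\to\infty$ and then $g,\tau\to\infty$. ∎

## V. Second-Order Optimum Thresholds

### A. Attainable Thresholds

**Theorem V.1.** *Let $R>0$ and let $\mathcal C$ be a continuum. There are a finite-alphabet stationary ergodic source with entropy rate $R$ and numbers $0\le c_n=O((\ln n)^{1/4})$ such that*
$$\Lambda\Big(\frac{\imath(X^n)-nR}{\sqrt n}-c_n\Big)=\mathcal C.$$
*If $\mathcal C$ consists of laws on $[0,\infty]$, we may take $c_n=0$. In particular, every admissible pair with $f^*\ge0$ occurs as $(L^*(\cdot,R|\mathbf X),L(\cdot,R|\mathbf X))$.*

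*Proof.* We first build a binary source $\mathbf V$ with the required limit set for $R=0$.

Apply Lemma III.3, with $\lambda_k=(\ln k)^{1/4}$, to $\mathcal C$ scaled by $1/\log2$. Put $a_j=\max(0,-\inf g_j)$ and $\hat g_j=g_j+a_j$. Then $0\le\hat g_j\le2\lambda_j$, and property (ii) also holds for $\hat g_j$.

*Step 1: the source.* Set $\ell_j=\lfloor2j\lambda_j\rfloor$ and $k(j)=\lceil\log_2(j+1)\rceil$. We use three families of rotations.

- The sign $B_{i,t}$ indicates the half circle containing a rotation of frequency in $(0,2^{-10i})$.
- The *word* of layer $j$ consists of the first $\ell_j$ binary digits of a rotation of frequency in $(0,2^{-\ell_j}j^{-10})$.
- The *pointer* of layer $j$ is a rotation $\theta_j+t\alpha_j$ with $(j+1)^{-4}<\alpha_j<j^{-4}$.

Put $m_{j,t}=\lfloor j\hat g_j(G_{k(j),t})\rfloor\le\ell_j$. At time $t$, layer $j$ emits the $i$th bit of its current word if the arc $(\theta_j+(t-1)\alpha_j,\ \theta_j+t\alpha_j]$ contains the point $i/m_{j,t}$, where $1\le i\le m_{j,t}$.

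Since $\ell_j\alpha_j<1$, a layer emits at most one bit at a time. It does so with probability at most $\ell_j\alpha_j$, which is summable in $j$. Let $V_t$ be the sum modulo 2 of the bits emitted at time $t$. Then $\mathbf V$ is stationary and ergodic.

*Step 2: removing the negligible layers.* Put $J=\lceil n^{1/4}\rceil$ and $A=\{j:J^{1/2}<j\le J^{3/2}\}$.

The layers $j>J^{3/2}$ emit at a given time with total probability $O(J^{-3}\ln J)$. Their combined output block therefore has entropy $O(J\ln^2J)$.

The output of the layers $j\le J^{1/2}$ is determined by $O(\ln J)$ sign sequences, by their word sequences, and by the position of each $\theta_j$ among the points $i/m-t\alpha_j$ with $i\le m\le\ell_j$ and $0\le t\le n$. Counting possibilities bounds its entropy by
$$O(\ln^2J)+\sum_{j\le\sqrt J}O(\ell_j+\ln n)=O(J\ln J).$$
Both entropies are $o(\sqrt n)$.

The words and signs used by the layers in $A$ change during $[0,n]$ with probability $O(nJ^{-9/2})\to0$. Let $\widetilde V$ be the combined output block of these layers when their words and signs are frozen at time $0$. Lemma III.1 gives $\imath(V^n)=\imath(\widetilde V)+o_P(\sqrt n)$.

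*Step 3: counting independent bits.* Let $S$ record, for the frozen layers, which bit position is emitted at which time. Each layer has polynomially many schedules in $n$, so $H(S)=O(J^{3/2}\ln n)=o(\sqrt n)$.

Given $S$, the block $\widetilde V$ is a linear function of independent fair bits. It is therefore uniform on a binary subspace, of dimension $r$, say. Hence
$$\imath(\widetilde V)=r\log2+o_P(\sqrt n).$$

Let $N$ be the number of bit positions emitted at least once. Since the points $i/m_{j,0}$ are equally spaced,
$$N=\sum_{j\in A}m_{j,0}\min(1,n\alpha_j)+O(J^{3/2})=O(J^2\lambda_J).\tag{5.1}$$
Clearly $r\le N$. If no other layer emits at the first emission of a bit, then that bit is a coordinate of $\widetilde V$. Thus $N-r$ is at most the number of first emissions that collide with another layer.

The pointers are independent of one another and of the signs. Given the signs and its own pointer, a first emission therefore collides with probability at most $\sum_{j\in A}\ell_j\alpha_j=O(\lambda_J/J)$. Hence $\mathbb E(N-r)=O(J\lambda_J^2)=o(\sqrt n)$.

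*Step 4: the limit set.* Put $\omega_j=j\min(1,n\alpha_j)/\sqrt n$. Summing separately over $j\le J$ and $j>J$ gives
$$\sum_{j\in A}\omega_j=1+O(1/J),\qquad \sum_{j\in A}\omega_j\sqrt{1+|\ln(j/J)|}=O(1).$$
By (3.2),
$$\mathbb E|\hat g_j(G_{k(j)})-\hat g_J(G_{k(J)})|\le\|\hat g_j-\hat g_J\|+O\bigg(\lambda_J\sqrt{\frac{1+|\ln(j/J)|}{\ln J}}\bigg).$$
Together with (5.1), these estimates yield
$$\imath(V^n)/\sqrt n=\big(g_J(G_{k(J)})+a_J\big)\log2+o_P(1).$$
By Lemma III.3(iii), this is the required limit set, with $c_n=a_J\log2$.

*Step 5: adding the rate $R$.* Let $\theta$ be independent of everything above and uniform on the closure of the multiples of $R$ modulo 1. Let $U_t$ be a fresh uniform word over $\mathcal U$ of length $\lfloor\theta+tR\rfloor-\lfloor\theta+(t-1)R\rfloor$. At most $n+1$ length sequences can occur, so $\imath(U^n)=nR+O_P(\ln n)$.

Choose the frequencies in Step 1 linearly independent over $\mathbb Q$ modulo $\mathbb Q+\mathbb QR$. Then $X_t=(U_t,V_t)$ is ergodic, and $\imath(X^n)=\imath(U^n)+\imath(V^n)$. This gives the stated limit set. The entropy rate is $R$ because $\imath(X^n)/n\to R$ in probability. The last assertion follows from Lemma III.2. ∎

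### B. A Restriction Imposed by Stationarity

The shift $c_n$ cannot always be removed. Write $L(\gamma)=L(\gamma,R|\mathbf X)$ and $L^*(\gamma)=L^*(\gamma,R|\mathbf X)$, and let $L_\pm$ be the positive and negative parts of $L$.

**Theorem V.2.** *Let $\mathbf X$ be any stationary source and let $R>0$.*

*(a) If $L(\gamma)>-\infty$ for all $\gamma<1$, then $\int_0^1L_-\le\int_0^1L_+$.*

*(b) If $L^*(\gamma)>-\infty$ for all $\gamma<1$, and $L$ is integrable with $\int_0^1L=0$, then $L^*=L$.*

*Proof.* Let $Z_n=(\imath(X^n)-nR)/\sqrt n$. Suppose that, along a subsequence of lengths $m$, the law of $Z_m$ converges to a law $\mu$ satisfying
$$\int_0^1\max(q_\mu,-M)\,d\gamma\le-c\tag{5.2}$$
for some $M,c>0$.

Fix $k$ and let $km\le n<k(m+1)$. Denote by $Z_m^{(1)},\dots,Z_m^{(k)}$ the copies of $Z_m$ on $k$ consecutive blocks, and put $\bar Z_m=k^{-1}\sum_i\max(Z_m^{(i)},-M)$. By (3.1),
$$Z_n\le(1+o(1))\sqrt k\,\bar Z_m+o_P(1).$$

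Pass to a joint limit of the $k$ copies. Each marginal is $\mu$, so any limit $\bar Z$ of $\bar Z_m$ satisfies $\bar Z\ge-M$ and $\mathbb E\bar Z\le-c$. Consequently $\Pr\{\bar Z\le-c/2\}\ge c/(2M)$. Along these $n$, it follows that
$$\limsup\Pr\{Z_n>-c\sqrt k/3\}\le\gamma_0:=1-\frac c{2M}.\tag{5.3}$$

(a) Suppose $\int L_+<\int L_-$. Since $q_\mu\le L$, condition (5.2) holds with the same $M$ and $c$ for every $\mu\in\Lambda(Z_n)$. By compactness, (5.3) then holds along all $n$. As $k$ is arbitrary, $L(\gamma_0)=-\infty$, a contradiction.

(b) Suppose $q_\mu\ne L$ for some limit law $\mu$. Since $q_\mu\le L$ and both functions are right-continuous, $\int q_\mu<0$. Thus (5.2) holds for some $M$ and $c$. Then (5.3) holds along a subsequence for each $k$, which gives $L^*(\gamma_0)=-\infty$. Hence every limit law has $q_\mu=L$, and $L^*=L$. ∎

## VI. Optimum Thresholds of Other Orders

We next determine the orders at which no such restriction exists.

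**Theorem VI.1.** *Let $b_n\to\infty$, $b_n/n\downarrow0$ and $0<R<\log2$.*

*If $b_{2n}/b_n\to2$, then the sets $\Lambda((\imath(X^n)-nR)/b_n)$ of binary stationary ergodic sources with entropy rate $R$ are exactly the continua. In particular, every admissible pair occurs as $(L_b^*,L_b)$.*

*Otherwise, no stationary source has $L_b^*=L_b\equiv-1$.*

*Proof.* (Direct Part:) Assume $b_{2n}/b_n\to2$ and let $\mathcal C$ be a continuum. Put $e(n)=b_n/n$. Then $e(4n)/e(n)\to1$ and $b_n=n^{1-o(1)}$.

*Step 1: the scales.* Let $x_j$ be the least $n$ with $e(n)\le j^{-4}$. Set $N_0=1$, let $N_j$ be the least prime not below $\max(2N_{j-1},x_j)$, and put $e_j=e(N_j)\le j^{-4}$.

By Bertrand's postulate, for large $j$ either $N_j\le4N_{j-1}$ or $N_j\le4(x_j-1)$. Moreover, $e(x_j-1)>j^{-4}\ge(1-1/j)^4e_{j-1}$. In both cases we obtain $e_j/e_{j-1}\to1$.

Apply Lemma III.3 to $\mathcal C$, with $\lambda_j\le(\ln j)^{1/4}$ growing so slowly that $\lambda_j(1-e_{j+1}/e_j)\to0$.

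*Step 2: the source.* Let $B_{i,t}$ indicate the half circle containing a rotation of frequency in $(0,2^{-i}/N_i)$. Define
$$\Delta_{j,t}=e_jg_j(G_{j,t})-e_{j+1}g_{j+1}(G_{j+1,t}).$$
By Lemma III.3 and (3.2), $D_j:=\sup|\Delta_{j,t}|=o(e_j)$.

For $j\ge2$, put $r_j=\lceil N_j/j^2\rceil$. Define $u_j$ on $\{0,\dots,N_j-1\}$ to be $1$ at the first $N_j-r_j$ points and $-(N_j-r_j)/r_j$ at the others. Then $|u_j|\le j^2$, the mean of $u_j$ is zero, the mean of $|u_j|$ is at most 2, and the partial sums of $u_j$ lie in $[0,N_j]$.

Take independent clocks $\kappa_j$, uniform modulo $N_j$, and put
$$d_{j,t}=\Delta_{j,t-v}\,u_j(v),\qquad v=(\kappa_j+t)\bmod N_j .$$
The coefficient of $u_j$ is frozen during each cycle, so a complete cycle sums to zero.

Since $\sum j^2D_j<\infty$, we can fix $j_0\ge2$ with $\sum_{j\ge j_0}j^2D_j<\min(R,\log2-R)$. Set $F_t=\sum_{j\ge j_0}d_{j,t}$.

Let $\Theta$ collect all phases and clocks. Given $\Theta$, let the $X_t$ be independent Bernoulli variables with parameters $p_t<1/2$ defined by
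$$h_2(p_t)=R+F_t .$$
The $N_j$ are distinct primes, so the joint rotation of phases and clocks is ergodic. Hence $\mathbf X$ is stationary and ergodic.

*Step 3: the self-information.* Chebyshev's inequality gives $\imath(X^n|\Theta)=nR+\sum_{t=1}^nF_t+O_P(\sqrt n)$. Lemma III.1(a), applied conditionally on $\Theta$, gives $\imath(X^n)\ge\imath(X^n|\Theta)-O_P(1)$.

For the reverse bound, retain only the terms $j\le M=\lceil n^{1/3}\rceil$ in $F_t$. This changes each $p_t$ by $O(1/M)$, and the log-probability of any block by $O(n/M)$.

The sequence $(d_{j,t})_{1\le t\le n}$ is determined by the pattern of $u_j$ and by the values of $j+2$ signs at the starts of the cycles. Each of these $j+3$ sequences has at most $2n$ possibilities. The truncated parameters therefore define at most $\exp O(M^2\ln n)$ product distributions. Apply Lemma III.1(a) to their uniform mixture. Together with the lower bound, this gives
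$$\imath(X^n)=nR+\sum_{t=1}^nF_t+O_P(n^{2/3}\ln n).\tag{6.1}$$

*Step 4: the sum.* Let $N_k\le n<N_{k+1}$ with $k\ge j_0$. The terms $j\le k$ contribute at most
$$2\sum_{j\le k}N_jD_j=o(N_ke_k)$$
in absolute value, because $N_je_j$ eventually grows at least geometrically.

For $j>k$, we have $\mathbb E|\sum_{t=1}^nd_{j,t}-n\Delta_{j,0}|\le3nD_j$. For any fixed $s$, replacing the terms $k<j\le k+s$ by $n\Delta_{j,0}$ therefore costs $o_P(ne_k)$.

For $j>k+s$, this replacement is exact unless the block meets the negative part of $u_j$, or a relevant sign differs between time $0$ and the start of the cycle containing time $1$. The probability that this happens for some $j>k+s$ is at most
$$\sum_{j>k+s}\Big(\frac{n+r_j}{N_j}+2\sum_{i>j}2^{-i}\Big)\le2^{1-s}+o(1).$$
Since $s$ is arbitrary, telescoping gives
$$\frac1n\sum_{t=1}^nF_t=\sum_{j>k}\Delta_{j,0}+o_P(e_k)=e_{k+1}g_{k+1}(G_{k+1})+o_P(e_k).$$
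Now $e(n)/e_{k+1}\to1$. By (6.1) and Lemma III.3(iii), the limit set is $\mathcal C$. Also $\imath(X^n)/n\to R$ in probability, so the entropy rate is $R$.

(Converse Part:) If $b_{2n}/b_n\to2$, monotonicity of $b_n/n$ implies $b_{n+1}/b_n\to1$. Every limit set is then a continuum by Lemma III.2(b).

Finally, suppose that a stationary source has $L_b^*=L_b\equiv-1$. By Lemma III.2(a), $\imath(X^n)-nR=-b_n+o_P(b_n)$. Applying (3.1) to two adjacent blocks gives $\liminf b_{2n}/b_n\ge2$. Since $b_{2n}\le2b_n$, the ratio tends to 2. ∎

**Remark VI.1.** Kostina, Polyanskiy and Verdú [7] found a negative second-order term in the optimum *mean* length with errors, which motivated [1]. For the overflow threshold of a stationary source, a finite negative coefficient independent of $\gamma$ is impossible at the order $\sqrt n$, by Theorem V.2. It is possible at the order $n/\ln n$, by Theorem VI.1.

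## VII. Application to Gaussian Threshold Curves

As in [1], let $\Phi$ denote the standard Gaussian upper tail. A finite-alphabet memoryless source with varentropy $\sigma^2>0$ has $L=L^*=\sigma\Phi^{-1}$ when $R$ is its entropy. The next result shows that this curve lies on the boundary of what stationarity permits.

**Corollary VII.1.** *Let $\sigma>0$ and $c\in\mathbb R$. There are a finite-alphabet stationary ergodic source and a rate $R>0$ with*
$$L(\gamma,R|\mathbf X)=\sigma\Phi^{-1}(\gamma)+c\qquad(0<\gamma<1)$$
*if and only if $c\ge0$. If $c=0$, every stationary source with this curve and with $L^*>-\infty$ on $[0,1)$ satisfies $L^*=L$.*

*Proof.* The curve has integral $c$, so necessity and the last assertion follow from Theorem V.2. For $c\ge0$, take the source of Theorem V.1 whose limit law is the point mass at $c$. Pair it with an independent finite-alphabet memoryless source of varentropy $\sigma^2$. The product is ergodic, and its normalized self-information converges in law to $\sigma\Gamma+c$. ∎

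## VIII. Concluding Remarks

We have determined the ordinary and optimistic thresholds of stationary ergodic sources at the first order on countable alphabets. We have also determined them on the binary alphabet at every order with $b_n/n\downarrow0$ and $b_{2n}/b_n\to2$. In these cases the general formulas of [1] admit no simplification from stationarity and ergodicity, apart from the first-order bound $R^*\ge h(\mathbf X)$.

At the order $\sqrt n$ the description is incomplete. All nonnegative admissible pairs occur and Theorem V.2 excludes others, but the exact set of pairs taking negative values is not determined here. The finite-alphabet examples are built from rotations, and we have not shown that they can be made mixing.
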